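# Learning Probabilistic Decision Graphs with a Single Occurrence per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiello and Mihail [AM91] proved that probabilistic decision trees in which each variable labels at most one node are learnable in polynomial time under the uniform distribution. We prove that the tree may be replaced by an *arbitrary directed acyclic graph*, and the uniform distribution by an arbitrary unknown product distribution. The graph may have any shape, any depth and any number of hidden chance nodes. The learner sees only random examples and is not told the order of the variables.

This class contains both the trees of [AM91] and the probabilistic read-once formulas of Schapire [S94]. It cannot be learned by collecting large Fourier coefficients, since some of its members need $2^{\Omega(\sqrt n)}$ coefficients for constant accuracy. Allowing two occurrences per variable would capture learning parity with noise.

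## 1 Introduction

A rough inverse of a matrix is enough to solve a linear system to any precision. The reason is that the residual can always be measured against the true matrix, so early errors need not be inherited. We use the same principle to learn a concept one variable at a time, restoring full precision after every step.

Our subject is the learning of *probabilistic concepts* in the sense of Kearns and Schapire [KS90]. Such a concept is a function $p$ from the $n$-cube to $[0,1]$. The learner receives random points $x$, each with a random bit of mean $p(x)$, and must approximate $p$.

A *decision graph* is a decision tree whose branches are allowed to merge. We require that no variable label two nodes. With Boolean leaves and no chance nodes, these graphs are the $\mu$-branching programs of Raghavan and Wilkins [RW93]. Merging changes the problem considerably. Under the uniform distribution, a tree with $n$ nodes usually reads $O(\log n)$ variables, and its spectrum is concentrated on polynomially many coefficients. A graph can read polynomially many variables on every input, and its spectrum can be spread over exponentially many coefficients (Proposition 4.2).

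We show that *probabilistic decision graphs with a single occurrence per variable are learnable from random examples in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$*. Theorem 3.12 proves this for every known product distribution, including the uniform one. Theorem 4.1 extends it to unknown product distributions.

The closest earlier results are Theorems 3.6 and 3.10 of [AM91], for lists and trees, and Schapire's algorithm for probabilistic read-once formulas under product distributions [S94]. Our class contains all of these classes. Raghavan and Wilkins [RW93] learn the Boolean graphs, but use membership and equivalence queries. Aravind et al. [ACG+26] learn read-once determinants, a related algebraic class, from exact values at points chosen by the learner. In a different direction, Hancock [H93] learns Boolean trees with a constant number of occurrences per variable under the uniform distribution. The quasi-polynomial algorithms for stochastic trees [CM19, BLT21] depend on the size of the tree, which is exponential for our graphs. To our knowledge, no polynomial-time algorithm using random examples was known for the graphs, even with Boolean leaves and the uniform distribution.

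The main difficulty is the unknown order of the variables. Parts of the graph may commute, as the arguments of an AND do, or may nearly commute, so the true order cannot be recovered. An approximately correct order causes errors, and these could grow by a polynomial factor with each new variable. We therefore alternate two procedures. One extracts a roughly correct order from a very accurate hypothesis. The other uses that order and fresh examples to obtain a very accurate hypothesis on one more variable.

We borrow several tools. The nested projections in Claim 3.4 come from the tensor-train decomposition [O11], and estimating such a decomposition against test functions is the idea of tensor-train sketching [HHL+23]. The swap distribution in Lemma 3.9 is from the hidden cut algorithm of Bouland, Giurgica-Tiron and Wright [BGW24] (see also [HEC25]); we sample it classically. Lemmas 3.10 and 3.11 are in the spirit of Gallai's theory of transitive orientations [G67]. Sorting a tournament around pivots follows [ACN08].

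Section 2 fixes notation. Section 3 gives the algorithm and its analysis. Section 4 treats unknown distributions and the extent of the class, and Section 5 lists open problems.

## 2 Preliminaries

- An *example* of $p$ is a pair $(x,l)$, where $x$ is random and $l\in\{0,1\}$ has conditional mean $p(x)$.
- Until Section 4, $x$ has a known product distribution in which no bit is constant. We rescale each bit so that $x_i$ has mean 0 and variance 1. The multilinear monomials are then orthonormal. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms.
- $E_Uh$ is the average of $h$ over the variables in $U$, and $E[h\mid U]$ is its average over all other variables. $D_vh$ is the coefficient of $x_v$ in $h$, and $D_S=\prod_{v\in S}D_v$. None of these operators increases $\|\cdot\|$. We put $p_B=E[p\mid B]$ and $B+u=B\cup\{u\}$.
- A *train* is a real function written as a matrix product $M_1(x_{v_1})\cdots M_m(x_{v_m})$, with distinct $v_i$. Its *width* is the largest matrix dimension. By matrix multiplication and Kronecker products, one can in polynomial time evaluate or restrict a train, apply $D_v$ or $E_U$, and multiply two trains that have the same variable order. One can therefore compute the norm of a train $h$, and sample, one variable at a time, from the density proportional to $h^2$.
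- $d(h,U)$ is the minimum of $\|h-\phi\psi\|$, where $\phi$ depends only on variables in $U$ and $\psi$ only on variables outside $U$. We say that $h$ *separates $i$ from $k$ at cost $c$* if $d(h,U)\le c$ for some $U$ with $i\in U$ and $k\notin U$.

**Definition 2.1** *A class is* learnable in polynomial time *if, given examples of any member $p$, an algorithm outputs with probability $1-\delta$ an efficiently evaluable $\tilde p$ with $\|p-\tilde p\|\le\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

This implies the $L^1$ guarantee of [AM91]. Arithmetic operations, including square roots, have unit cost. Every quantity that we estimate by an empirical average has bounded second moment. By Chebyshev's inequality, polynomially many draws give any inverse-polynomial accuracy and failure probability.

**Lemma 2.2**

(a) *$d(h,U)$ is 1-Lipschitz in $h$, is unchanged by complementing $U$, and does not increase when $h$ is differentiated or averaged. It is attained by factors with $\|\phi\|=1$ and $\|\psi\|\le\|h\|$ that involve only variables on which $h$ depends.*

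(b) *If $h_1,h_2$ have disjoint variables, then $d(h_1h_2,U)\ge\|h_2\|\,d(h_1,U)$. Equality holds if $U$ contains no variable of $h_2$.*

(c) *$d(h,U\cap U')\le d(h,U)+2d(h,U')$.*

(d) *Let $\|h\|\le1$ and $\|D_vh\|\ge\nu\ge2c>0$. Suppose that $h$ separates $i$ from $v$, and $D_vh$ separates $i$ from $k$, both at cost $c$. Then $h$ separates $i$ from $k$ at cost $5c/\nu$.*

PROOF. Arrange the coefficients of $h$ in a matrix, with rows indexed by monomials in $U$ and columns by monomials outside $U$. Then $d(h,U)^2=\|h\|^2-s_1^2$, where $s_1$ is the largest singular value. This gives (a), since differentiation and averaging preserve the form $\phi\psi$. It also gives (b), since both the norm and $s_1$ are multiplicative under Kronecker products.

For (c), let $\phi\psi$ attain $d(h,U')$. By (b),
$$d(\phi\psi,U\cap U')=\|\psi\|\,d(\phi,U)\le d(\phi\psi,U).$$
Apply the Lipschitz property at both ends.

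For (d), let $U$ and $U'$ witness the two separations, and let $\phi\psi$ attain $d(h,U)$. Since $v\notin U$, we have $\|D_vh-\phi D_v\psi\|\le c$. Hence $\|D_v\psi\|\ge\nu/2$ and $d(\phi D_v\psi,U')\le2c$. By (b), $d(\phi,U')\le4c/\nu$. Thus $d(h,U\cap U')\le c+4c/\nu\le 5c/\nu$. □

## 3 Single-Occurrence Decision Graphs

**Definition 3.1** *A* single-occurrence probabilistic decision graph *is a finite rooted acyclic digraph with three kinds of nodes. A* decision node *reads a variable and has one outgoing edge for each of its two values; no variable is read by two nodes. A* chance node *chooses an outgoing edge independently, with fixed probabilities. A* leaf *carries a number in $[0,1]$. The value $p(x)$ is the expected number at the leaf reached from the root on input $x$.*

Give each unused variable an unreachable node. Let $<$ be a topological order of the variables, which the learner does not know. Adjoin a first element $\top$ and a last element $\bot$, and write $(a,b)$ for the set of variables strictly between $a$ and $b$. For $\epsilon\le1$ put
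$$\alpha=\frac{\epsilon^2}{100n},\qquad \eta=\alpha^{40},\qquad \tau=\alpha^{150}.$$
We often use $n\alpha\le1/100$. From now on, "polynomial" means polynomial in $1/\alpha$.

Call $B\subseteq[n]$ *admissible* if $\|D_wp_B\|\ge\alpha$ for all $w\in B$. Call an order $\prec$ on $B$ *good* if
$$d(D_wp_B,\{v:v\prec w\})\le\eta\qquad\text{for all }w\in B.$$
The algorithm rests on three facts.

**(i)** If no new variable has a noticeable effect on $p_B$, then $p_B$ is close to $p$.

**(ii)** A good order and an $\eta$-approximation of $p_B$ suffice to learn $p_{B+u}$ to the much finer accuracy $\tau$.

**(iii)** A $\tau$-approximation of $p_B$ suffices to find a good order.

The next lemma proves (i). It contains everything about the graph that the algorithm uses.

**Lemma 3.2** *Fix $B\subseteq[n]$. For all $a<b$ in $[n]\cup\{\top,\bot\}$ there is a function $K_{ab}$ of the variables in $B\cap(a,b)$, such that $|K_{ab}|\le1$, $K_{\top b}\ge0$, $K_{\top\bot}=p_B$, and*
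$$D_jK_{ab}=K_{aj}K_{jb}\qquad(j\in B\cap(a,b)),\tag{1}$$
$$p_{B+u}=K_{\top\bot}+K_{\top u}\,x_u\,K_{u\bot}\qquad(u\notin B).\tag{2}$$
*Moreover,*
$$\|p-p_B\|^2\le\sum_{u\notin B}\|D_up_{B+u}\|.\tag{3}$$

PROOF. From a leaf, let the walk move to a new node $\bot$ with probability equal to the leaf's value, and otherwise stop. Let $P_{v,b}(x)$ be the probability that the walk from node $v$ visits $b$. Suppose that the bit read at $a$ is 1 with probability $\pi_a$, and that $a$ has successors $a_0,a_1$. The indicator of that bit is $\pi_a+\sqrt{\pi_a(1-\pi_a)}\,x_a$. Define
$$K^*_{\top b}=P_{\mathrm{root},b},\qquad K^*_{ab}=\sqrt{\pi_a(1-\pi_a)}\,(P_{a_1,b}-P_{a_0,b}).$$
For $j<b$, the probability $P_{v,b}$ is $P_{v,j}P_{j,b}$ plus the probability of reaching $b$ while avoiding $j$. Only $P_{j,b}$ involves $x_j$, and $D_jP_{j,b}=K^*_{jb}$. This proves (1) for $K^*$. Put $K_{ab}=E[K^*_{ab}\mid B]$. The two factors in (1) have disjoint variables, so (1) and (2) follow by averaging.

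For (3), group the monomials of $p-p_B$ by their $<$-last variable $u$ outside $B$. The group of $u$ sums to $K^*_{\top u}x_uK_{u\bot}$. Since $0\le K^*_{\top u}\le1$, we have $\|K^*_{\top u}\|^2\le EK_{\top u}\le\|K_{\top u}\|$. The squared norm of the group is therefore at most $\|K_{\top u}\|\|K_{u\bot}\|=\|D_up_{B+u}\|$. □

Iterating (1), for $S=\{v_1<\dots<v_k\}\subseteq B$ we get a product of functions with disjoint variables:
$$D_Sp_B=K_{\top v_1}K_{v_1v_2}\cdots K_{v_k\bot}.\tag{4}$$
We set $K_{\top\top}=K_{\bot\bot}=1$. If $B$ is admissible and $w\in B$, then
$$\|K_{\top w}\|,\ \|K_{w\bot}\|\ge\alpha,\qquad EK_{\top w},\ \|K_{w\bot}\|_1\ge\alpha^2.\tag{5}$$

**Remark 3.3** By (4), the hidden order is good with error zero. The order that we compute may be very different from it, and its error $\eta$ is much larger than the error $\tau$ of the hypothesis it comes from. Fact (ii) recovers this loss. This is why the same $\eta$ and $\tau$ serve in every round.

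**ALGORITHM 1: Learns Single-Occurrence Decision Graphs**

BEGIN

Set $B:=\emptyset$, and let $H$ be an estimate of $Ep$ to within $\tau$. Repeat the following stages.

*Stage 1: Extend and refine.*

- For each $u\notin B$, compute a train $H_u$ with $\|H_u-p_{B+u}\|\le\tau$.
- If no $u\notin B$ has $\|D_uH_u\|\ge2\alpha$, output $H$, clipped to $[0,1]$, and stop.
- Otherwise choose such a $u$, and set $B:=B+u$ and $H:=H_u$.

*Stage 2: Reorder.*

- Compute from $H$ a good order $\prec$ on $B$.

END.

The two stages are carried out by the following claims. In both, $B$ is admissible, $F=p_B$, and $H$ is a train on $B$. The time is polynomial in $1/\alpha$ and the width of $H$, and the failure probability is at most $\alpha^2$.

**Claim 3.4** *Given a good order on $B$, a train $H$ with $\|H-F\|\le\eta$, a variable $u\notin B$, and examples of $p$, one can compute a train on $B+u$ within $\tau$ of $p_{B+u}$. Its width is at most a fixed polynomial, independent of $H$.*

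**Claim 3.5** *Given a train $H$ with $\|H-F\|\le\tau$, one can compute a good order on $B$.*

We begin with Claim 3.4. Its first ingredient removes variables that do not affect the sign of a function.

**Lemma 3.6** (Pruning) *Given a train $\tilde h$ of bounded norm with $\|h-\tilde h\|\le\gamma$, one can find with high probability, in time polynomial in $n$, the width and $1/\gamma$, a set $U$ such that*

1. *$\|E[h\mid U]\|_1\ge\|h\|_1-9n\gamma$;*
2. *removing any one variable from $U$ decreases $\|E[h\mid U]\|_1$ by more than $\gamma$.*

PROOF. Using $\tilde h$ and random points, we can estimate each such norm to within $2\gamma$. Start with all variables, and remove a variable whenever the estimated decrease is at most $5\gamma$. Each removal loses at most $9\gamma$. When no removal is possible, every true decrease exceeds $\gamma$. □

Fix an initial segment $X$ of the good order $\prec$. A *dictionary* is a list of trains of norm 1, each with a declared support in $X+u$, that includes $x_v$ for every $v\in X+u$. A *$k$-test* is a product of at most $k$ dictionary members with disjoint supports. Every test has norm 1, and the constant 1 is a 0-test.

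An *$(a,b)$-expansion of order $k$ and weight $W$* is a sum
$$\sum_q\phi_q\cdot E_X[qK_{ab}],\qquad\sum_q\|\phi_q\|\le W,$$
where each $q$ is a $k$-test, and both $q$ and $\phi_q$ are supported in $X\cap(a,b)$. For example, $L_{ab}:=E_XK_{ab}$ is an expansion of order 0 and weight 1.

Expansions can be concatenated. Let $c\in X\cap(a,b)$, and let $q,q'$ be supported in $X\cap(a,c)$ and $X\cap(c,b)$. By (1),
$$E_X[qK_{ac}]\cdot E_X[q'K_{cb}]=E_X[q\,x_c\,q'K_{ab}].\tag{6}$$
So an $(a,c)$-expansion times $x_c$ times a $(c,b)$-expansion is an $(a,b)$-expansion. Its order is the sum of the two orders plus one, and its weight is the product of the weights.

**Lemma 3.7** *Under the hypotheses of Claim 3.4, one can compute a dictionary of size at most $\alpha^{-56}$ for which the following holds with probability at least $1-\alpha^3$. For all $a<b$ in $X\cup\{\top,\bot\}$, there is an $(a,b)$-expansion $K^0_{ab}$ of order 2 and weight $\alpha^{-27}$ with $\|K_{ab}-K^0_{ab}\|\le n\alpha^4$.*

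PROOF. Write $X_j=\{v\in X:v\succ j\}$. For all distinct $a\in X+\top$, $j\in X$ and $b\in X+\bot$, put $S=\{a,j,b\}\cap X$ and do the following.

1. If $b=\bot$, set $R=\emptyset$ and $\tilde t=1$. Otherwise prune $D_bH$ with $\gamma=\eta$ to get a set $R$, and put $\tilde t=E[D_bH\mid R]$.
2. Prune $\tilde h=E_{R\cup X_j}[\tilde t\,D_SH]$ with $\gamma=\alpha^{37}$ to get a set $U$. Put $f=E[\tilde h\mid U]$.
3. If $f\ne0$, repeat the following $\alpha^{-53}$ times. Draw a point from the density proportional to $f^2$, and let $y$ be its part in $U\setminus X$. Add the normalized restriction $f_y/\|f_y\|$ to the dictionary, with support $U\cap X$.

This procedure does not use $<$. To analyse it, fix $a<b$, and group the monomials of $K_{ab}$ by their $\prec$-last variable in $X$:
$$K_{ab}=L_{ab}+\sum_{j\in X\cap(a,b)}x_jG_j,\qquad G_j=E_{X_j}D_jK_{ab}.$$
It suffices to approximate each $x_jG_j$ to within $\alpha^4$ by an expansion of order 2 and weight $\alpha^{-26}$. If $\|G_j\|<\alpha^4$, use zero. So fix $j$ such that $G=G_j$ has $\|G\|\ge\alpha^4$. Since $|G|\le1$, we have $\|G\|_1\ge\alpha^8$.

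*The function $G$ nearly factors across $X$.* Let $\ell$ be the $\prec$-last element of $S$. By (4), $K_{\top a}GK_{b\bot}$ is obtained from $D_\ell F$ by differentiating and by averaging over $X_j\cap(a,b)$. Goodness, Lemma 2.2(a,b) and (5) give $d(G,\{v:v\prec\ell\})\le\eta/\alpha^2$. The variables of $G$ in $X$ precede $j$, and hence $\ell$, in the order $\prec$. Its other variables follow $\ell$. Therefore
$$G=\phi\psi+e,\qquad\|\phi\|=1,\quad\|\psi\|\le1,\quad\|e\|\le\alpha^{38},\tag{7}$$
where $\phi$ involves only variables of $G$ in $X$, and $\psi$ only variables outside $X$.

*The first pruning.* Suppose that $b\ne\bot$. We have $D_bF=K_{\top b}K_{b\bot}$ with $K_{\top b}\ge0$. Averaging a variable $v<b$ out of any conditional expectation of this function leaves its $L^1$ norm unchanged. So Lemma 3.6(2) gives $R\subseteq(b,\bot)$.

Put $\bar K=E[K_{b\bot}\mid R]$ and $t=E[D_bF\mid R]=(EK_{\top b})\bar K$. By Lemma 3.6(1) and (5),
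$$\|K_{b\bot}\|_1-\|\bar K\|_1\le9n\eta/\alpha^2\le\alpha^{37}.$$
The left side is twice the mean of the negative part of $\operatorname{sgn}(\bar K)K_{b\bot}$, where $\operatorname{sgn}0=1$. Since $|t|\le1$ and $t$ has the sign of $\bar K$, we get
$$\|tK_{b\bot}\|_1-E[tK_{b\bot}]\le\alpha^{37}.\tag{8}$$
Also $E[tK_{b\bot}]=(EK_{\top b})\|\bar K\|^2\ge\alpha^2(\alpha^2/2)^2\ge\alpha^7$. If $b=\bot$, then (8) and $E[tK_{b\bot}]\ge\alpha^7$ hold with $t=1$.

*The second pruning.* For $g$ supported in $R$ we have $\|E_R[gg']\|\le\|g\|\|g'\|$. Hence $\tilde h$ is within $3\eta\le\alpha^{37}$ of
$$h=E_{R\cup X_j}[t\,D_SF]=(E_{X_j}K_{\top a})\cdot G\cdot E_{R\cup X_j}[tK_{b\bot}].$$
The three factors have disjoint variables, so their $L^1$ norms multiply. The first factor is nonnegative, and averaging does not change its $L^1$ norm. By (8), averaging changes the $L^1$ norm of the third by at most $\alpha^{37}$ in total. All three norms are at most 1. By Lemma 3.6(2), $U$ therefore contains only variables of $G$.

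Thus $E[h\mid U]=\lambda G'$, where $G'=E[G\mid U]$ and $\lambda=EK_{\top a}\cdot E[tK_{b\bot}]\ge\alpha^9$. Since $\|h\|_1\ge\lambda\|G\|_1$, Lemma 3.6(1) gives
$$\|G'\|\ge\|G'\|_1\ge\alpha^8-9n\alpha^{28}\ge\alpha^8/2.$$

*A restriction correlates with $\phi$.* We have $\|f-\lambda G'\|\le3\eta$ and $\|f\|\le2$. By (7),
$$\langle f,\phi\psi\rangle\ge\lambda\|G'\|^2-3\eta-2\alpha^{38}\ge\alpha^{25}/5.$$
For a function $q$ drawn in step 3, Cauchy–Schwarz gives
$$E\langle q,\phi\rangle^2=\frac{\|E_X[f\phi]\|^2}{\|f\|^2}\ge\frac{\langle f,\phi\psi\rangle^2}{4}\ge\alpha^{51}.$$
So each draw has $|\langle q,\phi\rangle|\ge\alpha^{26}$ with probability at least $\alpha^{51}/2$. Some draw succeeds, except with probability $\exp(-\alpha^{-2}/2)$.

The support of this $q$ lies in $X\cap(a,b)$ and avoids $X_j+j$. Hence $x_jq$ is a 2-test, and $E_X[x_jqK_{ab}]=E_X[qG]$. By (7), the expansion
$$\frac{x_j\phi}{\langle q,\phi\rangle}\,E_X[x_jqK_{ab}]$$
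is within $\alpha^{38}(1+\alpha^{-26})\le\alpha^4$ of $x_jG$. □

Because these tests lie inside the correct intervals of the hidden order, they can be concatenated. This is where precision is gained. Put $r=152$ and $W=\alpha^{-60r}$.

**Lemma 3.8** *For a dictionary as in Lemma 3.7, there are functions $\phi_q$ of the variables in $X+u$, indexed by the $9r$-tests, such that $\sum_q\|\phi_q\|\le W$ and*
$$\Big\|p_{B+u}-\sum_q\phi_q\cdot E_{X+u}[q\,p_{B+u}]\Big\|\le\alpha^{r-1}.$$

PROOF. Group the monomials of $K_{ab}$ by their $<$-last variable in $X$, or by their $<$-first. By (1), for all $a<b$,
$$K_{ab}=L_{ab}+\sum_{c\in X\cap(a,b)}K_{ac}x_cL_{cb}=L_{ab}+\sum_{c\in X\cap(a,b)}L_{ac}x_cK_{cb}.\tag{9}$$
Regard $K,K^0,L$ as strictly upper triangular matrices indexed by $X\cup\{\top,\bot\}$ in the order $<$. Let $Z$ be diagonal, with entry $x_c$ at $c\in X$ and 0 at $\top,\bot$. Then (9) says that $K(I-ZL)=L$ and $K=L+LZK$. The second identity gives $(I-ZL)(I+ZK)=I$.

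Define the residual
$$N=L+K^0ZL-K^0=(K-K^0)(I-ZL).$$
Then $K-K^0=N(I+ZK)$, that is, $K=K^0+N+NZK$. Iterating,
$$K=\hat K+(NZ)^rK,\qquad\hat K=\sum_{i<r}(NZ)^i(K^0+N).$$
In every product of entries that occurs here, the factors have disjoint variables, so their norms multiply. Hence $\|N_{ab}\|\le(n+1)n\alpha^4$, and
$$\|K_{ab}-\hat K_{ab}\|\le\big(n^2(n+1)\alpha^4\big)^r\le\alpha^r.$$
By (6), $N_{ab}$ is an expansion of order 3 and weight $\alpha^{-28}$. So $\hat K_{ab}$ is an expansion of order $4r$ and weight $\alpha^{-29r}$.

Now replace $K$ by $\hat K$ in the first formula of (9) for $K_{\top u}$, and in the second formula for $K_{u\bot}$. This gives a $(\top,u)$-expansion and a $(u,\bot)$-expansion. Each has order $4r+1$, weight $\alpha^{-29r-1}$ and error at most $n\alpha^r$. Substituting these and $\hat K_{\top\bot}$ in (2) causes a total error of at most $4n\alpha^r\le\alpha^{r-1}$. The result has the required form, because for the tests involved
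$$E_X[qK_{\top\bot}]=E_{X+u}[q\,p_{B+u}],\qquad E_X[qK_{\top u}]\,E_X[q'K_{u\bot}]=E_{X+u}[q\,x_u\,q'p_{B+u}].\quad\square$$

The functions $\phi_q$ depend on the hidden order, but the learner never needs to compute them.

PROOF OF CLAIM 3.4. Let $B=\{v_1\prec\dots\prec v_m\}$, $v_0=u$ and $F^+=p_{B+u}$. For $1\le i\le m$, apply Lemma 3.7 to $X=\{v_1,\dots,v_{i-1}\}$, and let $\mathcal Q_i$ be the resulting set of $9r$-tests. It has polynomial size. Put $\mathcal Q_0=\{1\}$. For $q\in\mathcal Q_i$ let
$$\psi_q=E_{\{v_0,\dots,v_{i-1}\}}[qF^+].$$

We construct spaces $V_i$ of functions of $v_i,\dots,v_m$, with orthonormal bases. Let $V_{m+1}$ be the constants. For $i=m,\dots,0$, put $V_i'=V_{i+1}\oplus x_{v_i}V_{i+1}$. For each $q\in\mathcal Q_i$, estimate the projection of $\psi_q$ on $V_i'$ to within $\zeta=\alpha^{r-1}/W$, and let $V_i\subseteq V_i'$ be the span of these estimates. This can be done from examples, because the coordinate of $\psi_q$ along a basis function $g$ of $V_i'$ is $E[l\,q(x)g(x)]$, and $\|qg\|=1$.

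Output the single estimate made at $i=0$. Each basis is expressed in terms of the preceding one by a matrix that depends only on $x_{v_i}$. So the output is a train of width at most $\max_i|\mathcal Q_i|$.

For the error, let $P_i$ be the orthogonal projection on the span of all products of a function of $v_0,\dots,v_{i-1}$ with a member of $V_i$. These spans are nested, and $P_{m+1}F^+=F^+$. For $q\in\mathcal Q_i$, the function $P_{i+1}\psi_q$ is the projection of $\psi_q$ on $V_i'$, which is within $\zeta$ of $V_i$. Hence $\|(P_{i+1}-P_i)(\phi_q\psi_q)\|\le\zeta\|\phi_q\|$. Lemma 3.8 now gives
$$\|(P_{i+1}-P_i)F^+\|\le W\zeta+\alpha^{r-1}=2\alpha^{r-1}\qquad(1\le i\le m).$$
The output is within $\zeta$ of $P_1F^+$. By telescoping, its error is at most $(2n+1)\alpha^{r-1}\le\alpha^{r-2}=\tau$. □

We turn to Claim 3.5. We first orient all pairs of variables without asking for transitivity, and then remove the cycles. Put $\kappa=\alpha^{140}$.

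**Lemma 3.9** *Under the hypotheses of Claim 3.5, one can find, with probability at least $1-\alpha^2$, a tournament $T$ on $B$ such that*
$$d(D_wF,\{v:v\to w\})\le\kappa\qquad\text{for all }w\in B.\tag{10}$$

PROOF. Fix $w$. Since $\alpha/2\le\|D_wH\|\le2$, we may put $h=D_wH/\|D_wH\|$. On functions of two independent copies of the variables in $B\setminus\{w\}$, let $\sigma_v$ exchange the two copies of $x_v$. For a 0–1 vector $z$, let
$$\Pi_z=\prod_v\tfrac12\big(I+(-1)^{z_v}\sigma_v\big).$$
These are orthogonal projections with sum $I$, so $\|\Pi_z(h\otimes h)\|^2$ is a probability distribution on $z$. The probability that given coordinates of $z$ take given values is the squared norm of a train over pairs of variables, obtained from $h\otimes h$ by applying the corresponding factors. Thus $z$ can be sampled efficiently, one coordinate at a time.

For a set $U$, let $s_1\ge s_2\ge\cdots$ be the singular values of $h$ across $U$. The mean of $(-1)^{\sum_{v\in U}z_v}$ is
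$$\Big\langle h\otimes h,\ \prod_{v\in U}\sigma_v\,(h\otimes h)\Big\rangle=\sum_is_i^4.$$
This lies between $s_1^4$ and $s_1^2$. Since $d(h,U)^2=1-s_1^2$,
$$\tfrac12\,d(h,U)^2\le\Pr\Big[\sum_{v\in U}z_v\text{ is odd}\Big]\le d(h,U)^2.\tag{11}$$

Take unknowns $T_{vw}\in\mathbb F_2$, where $T_{vw}=1$ means $v\to w$, and impose $T_{vw}+T_{wv}=1$. For each $w$, draw $\alpha^{-282}$ vectors $z$ and impose $\sum_vz_vT_{vw}=0$ for each. Output any solution of this linear system.

By (4), the set $\{v:v<w\}$ has $d(h,\cdot)\le2\tau/\alpha$. By (11), the hidden order therefore solves the system, except with probability $4n\alpha^{16}$. On the other hand, a set with $d(h,U)>\kappa/4$ satisfies all equations drawn for $w$ with probability at most $\exp(-\alpha^{-2}/32)$. A union bound over the at most $n2^n$ pairs $(w,U)$ excludes all such sets. Every solution then satisfies (10) with bound $\tau+\kappa/2\le\kappa$. □

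For $S\subseteq B$ define
$$A(S)=\frac{\|D_SF\|}{\prod_{v\in S}\|D_vF\|},$$
and write $A_{vw}$ for $A(\{v,w\})$. Note that $A_{vw}\le1/\alpha$. Suppose that $S_1$ consists of in-neighbours of $w$ in $T$, that $S_2$ consists of out-neighbours, and that $|S_1|+|S_2|\le3$. Then
$$\big|A(S_1\cup S_2+w)-A(S_1+w)\,A(S_2+w)\big|\le4\kappa/\alpha^5=4\alpha^{135}.\tag{12}$$
Indeed, the product $g$ that attains (10) satisfies $\|D_{S_1\cup S_2}g\|\|g\|=\|D_{S_1}g\|\|D_{S_2}g\|$. Replacing $g$ by $D_wF$ changes each side by at most $2\kappa$, and the normalizing denominator is at least $\alpha^5$. By (4), the tournament defined by $<$ also satisfies (12).

From $H$ we can compute every $A_{vw}$ to within $\alpha^{43}/2$. Choose a threshold in $[\alpha^{41},2\alpha^{41}]$ at distance at least $\alpha^{43}$ from all these estimates. This is possible because there are fewer than $n^2$ of them. Call $v,w$ *adjacent* if their estimate exceeds the threshold. Then:

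- adjacent pairs have $A_{vw}\ge\alpha^{41}$;
- nonadjacent pairs have $A_{vw}\le2\alpha^{41}$;
- the value of every adjacent pair exceeds that of every nonadjacent pair by at least $\alpha^{43}$.

Let $\Gamma$ consist of the arcs of $T$ between adjacent vertices. A *triangle* will mean a directed 3-cycle of $\Gamma$. A vertex outside a set is *uniform* on that set if, in $\Gamma$, it has arcs to all members, or arcs from all members, or is adjacent to none.

**Lemma 3.10**

(a) *An induced subgraph of $\Gamma$ that has a directed cycle has a triangle.*

(b) *A vertex outside a triangle either is uniform on it or forms a triangle with one of its arcs.*

PROOF. We write $\approx$ for equality to within $\alpha^{130}$. Each chain below uses (12) at most three times, multiplied each time by at most one factor $A_{vw}\le1/\alpha$, and so stays within this tolerance.

(a) Let $j$ be adjacent to $i$ and $k$, with $i,k$ nonadjacent. Say that $j$ is *between* $i$ and $k$ in a tournament if $i\to j\to k$ or $k\to j\to i$. We claim that this holds in $T$ if and only if it holds in $<$. Otherwise $j$ is between the other two in one tournament, while in the other tournament $i$ or $k$ is, say $k$. Then (12) gives $A_{ij}A_{jk}\approx A_{ik}A_{jk}$. But the two sides differ by at least $\alpha^{43}\alpha^{41}$.

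A shortest directed cycle has no chord. If its length were at least four, each of its vertices would lie between its two neighbours in $<$. This fails for its $<$-first vertex.

(b) Let the triangle be $a\to b\to c\to a$, and let $k$ be the outside vertex. Arrows here refer to $T$. Both the statement and (12) are invariant under reversing all arcs.

Suppose first that $k$ has the same direction to all three vertices, say $k\to a,b,c$. Applying (12) at $a$, then at $c$, then at $a$,
$$A(abck)\approx A(kca)A_{ab}\approx A_{kc}A_{ca}A_{ab}\approx A_{kc}A(abc).$$
By rotation, the same holds with $A_{ka}$ or $A_{kb}$ in the last expression. Since $A(abc)\ge\alpha^{83}$, these three numbers differ by less than $\alpha^{43}$. So $k$ is adjacent to all three vertices or to none, and is uniform.

Otherwise rotate the names so that $k\to a\to b\to k$. Applying (12) at $a$ and at $b$ gives $A_{ka}A_{ab}\approx A_{ab}A_{bk}$. So $k$ is adjacent to both of $a,b$ or to neither. In the first case $kab$ is a triangle. In the second case we show that $k$ is not adjacent to $c$ either. Reversing all arcs and exchanging $a,b$ if necessary, assume that $k\to c$. Starting with (12) at $a$ and at $c$ respectively,
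$$A(abck)\approx A(kca)A_{ab}\approx A_{kc}A_{ca}A_{ab},$$
$$A(abck)\approx A(bkc)A_{ca}\approx A_{bk}A_{kc}A_{ca}.$$
Hence $A_{kc}A_{ca}(A_{ab}-A_{bk})\le2\alpha^{130}$, and $A_{kc}\le2\alpha^{46}<\alpha^{41}$. □

**Lemma 3.11** *Suppose that $|V|\ge2$ and $\Gamma[V]$ is strongly connected. Then one can efficiently partition $V$ into $I,P,O$, with $\emptyset\ne P\ne V$, so that $\Gamma$ contains every arc from $I$ to $P$ and every arc from $P$ to $O$.*

PROOF. We use induction on $|V|$. By Lemma 3.10(a), $\Gamma[V]$ has a triangle. Link two of its triangles if they share an arc. Let $\mathcal C$ be a connected class of triangles, and let $Y$ be the set of their vertices. By Lemma 3.10(b), each vertex of $V\setminus Y$ is uniform on every triangle of $\mathcal C$, and hence on $Y$.

If $Y\ne V$, delete all vertices of $Y$ but one. By uniformity the remaining graph is strongly connected. Partition it by induction, and put all of $Y$ in the part that contains the surviving vertex.

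Now let $Y=V$. Write $\Delta(v)$ for the set of arcs $ab$ such that $v\to a\to b\to v$ belongs to $\mathcal C$. Every $\Delta(v)$ is nonempty.

We first show that nonadjacent vertices $v,v'$ have $\Delta(v)=\Delta(v')$. Let $ab\in\Delta(v)$. If $v'$ were adjacent to no vertex of the triangle $vab$, then Lemma 3.10(b) would give the same for every triangle linked to it, and so for all of $\mathcal C$. This is impossible, since $v'\in Y$. Thus $v'$ is not uniform on $vab$, and it forms a triangle with one of its arcs. That arc can only be $ab$.

Choose $v$ with $\Delta(v)$ maximal under inclusion, and let $P=\{z:\Delta(z)=\Delta(v)\}$. The endpoints of an arc in $\Delta(v)$ are outside $P$, so $P\ne V$. By the preceding paragraph, each $y\in V\setminus P$ is adjacent to all of $P$. It remains to show that $y$ is uniform on $P$.

If not, then up to reversing all arcs we have $v\to y\to z$ for some $z\in P$. By maximality there is an arc $ab\in\Delta(v)\setminus\Delta(y)$. We have $y\notin\{a,b\}$, because $z\to a$ and $b\to v$. Apply Lemma 3.10(b) to $vab$ and $y$. The vertex $y$ forms no triangle with $ab$, by the choice of $ab$, and none with $va$, since $v\to y$. Two cases remain.

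- If $y$ forms a triangle with $bv$, then $yb\in\Delta(v)=\Delta(z)$. This gives $z\to y$, a contradiction.
- If $y$ is uniform on $vab$, then $a\to y$. So $z\to a\to y\to z$ is in $\mathcal C$, and $ay\in\Delta(z)=\Delta(v)$. This gives $y\to v$, a contradiction. □

PROOF OF CLAIM 3.5. Sort $B$ recursively as follows. If the current set $V$ is not strongly connected in $\Gamma$, list its strong components in topological order and sort each one. If it is strongly connected and $|V|\ge2$, list $I,P,O$ in this order and sort each one. Call the result $\prec$. An arc of $\Gamma$ points backward in $\prec$ only if it goes from $O$ to $I$ in some call.

Put $\nu=\alpha^{43}$, so that $\|D_vD_wF\|\ge\nu$ for adjacent $v,w$. We prove the following.

(∗) *If $i\prec w\prec k$, and $i,k$ are both adjacent to $w$, then $D_wF$ separates $i$ from $k$ at cost $25\kappa/\nu^2$.*

If $w$ is between $i$ and $k$ in $T$, this follows from (10). Otherwise, reversing both $T$ and $\prec$ if necessary, assume that $w\to i$ and $w\to k$. The arc $w\to i$ is backward, so $i\in I$ and $w\in O$ in a call on some set $V$. Take $v\in P$. Then $i\to v\to w\to i$ is a triangle. By (10), $D_wF$ separates $i$ from $v$ at cost $\kappa$.

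If $v\to k$ in $T$, then $D_vF$, and hence $D_vD_wF$, separates $i$ from $k$ at cost $\kappa$. Lemma 2.2(d) gives (∗).

Suppose instead that $k\to v$ in $T$. Then $k\notin V$, since $w\prec k$ would otherwise put $k$ in $O$. Since $w\to k$ in $\Gamma$, the vertex $k$ is not uniform on the triangle. The only arc of the triangle with which it can form a triangle is $vw$. So $k\to v$ is an arc of $\Gamma$, and it is backward. Hence an earlier call has parts $I',P',O'$ with $V\subseteq I'$ and $k\in O'$. Take $v'\in P'$. Then $\Gamma$ has arcs from $i,v,w$ to $v'$, and from $v'$ to $k$.

Since $i\to v\to v'$, Lemma 2.2(d), applied with $v$, shows that $D_wF$ separates $i$ from $v'$ at cost $5\kappa/\nu$. Let $U$ be a witness, with $i\in U$ and $v'\notin U$. If $k\notin U$, we are done. Otherwise $D_wF$ separates $k$ from $v'$ at that cost. Since $i\to v'\to k$, the function $D_{v'}D_wF$ separates $k$ from $i$ at cost $\kappa$. A second application of Lemma 2.2(d), with $v'$, proves (∗).

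Finally, fix $w$, and let $U_{ik}$ be the witnesses in (∗), with $i\in U_{ik}$. The set $U=\bigcup_i\bigcap_kU_{ik}$ contains all neighbours of $w$ that precede it and none that follow it. By Lemma 2.2(c) and complementation,
$$d(D_wF,U)\le(2n)^2\cdot25\kappa/\nu^2\le\alpha^{52}.$$
Averaging out the non-neighbours of $w$ changes $D_wF$ by at most $\sum_v\|D_vD_wF\|\le2n\alpha^{41}$, where $v$ ranges over the non-neighbours. On the remaining variables, $U$ agrees with $\{v:v\prec w\}$. By Lemma 2.2(a),
$$d(D_wF,\{v:v\prec w\})\le\alpha^{52}+2n\alpha^{41}\le\eta.\quad\square$$

We can now put the two stages together.

**Theorem 3.12** *Single-occurrence probabilistic decision graphs are learnable in polynomial time from random examples under every known product distribution, and in particular under the uniform distribution.*

PROOF. Algorithm 1 adds a variable only if $\|D_up_{B+u}\|\ge2\alpha-\tau\ge\alpha$. The norms $\|D_wp_B\|$ do not decrease as $B$ grows, so $B$ stays admissible. There are at most $n^2$ calls to Claim 3.4 and $n$ calls to Claim 3.5. With probability at least $0.99$, all of them succeed, as does the initial estimate. The width of $H$ never exceeds the fixed polynomial of Claim 3.4, so the total time is polynomial.

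On termination, $\|D_up_{B+u}\|\le3\alpha$ for every $u\notin B$. By (3),
$$\|p-H\|\le\sqrt{3n\alpha}+\tau\le\epsilon/5.$$
Clipping does not increase the error.

To reach confidence $1-\delta$, make $O(\log(1/\delta))$ independent runs. Estimate the loss $E(l-\tilde p(x))^2$ of each clipped output to within $\epsilon^2/4$, using Hoeffding's inequality, and return the best. The loss equals $\|p-\tilde p\|^2$ plus a constant, so the output has error at most $\epsilon$ whenever some run has error at most $\epsilon/2$. □

## 4 Generalizations

The learner does not need to know the distribution, and the biases may be arbitrarily close to 0 or 1.

**Theorem 4.1** *A single algorithm learns single-occurrence probabilistic decision graphs from random examples under every product distribution, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

PROOF. Let $\beta=\epsilon^2/(20n)$, and estimate each bias to within $\beta/2$. Call a variable *frozen* if one of its values has estimated probability below $\beta$. Discard every example in which a frozen variable takes that value. The discarded event has probability at most $0.075\epsilon^2$. The remaining examples come from a single-occurrence graph under a product distribution in which each value of each unfrozen variable has probability at least $\beta/2$.

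Algorithm 1 uses examples only to estimate quantities $E[pg]$ with $\|g\|=1$, and a fixed inverse-polynomial accuracy $\omega$ suffices for all of them. Estimate the unfrozen biases to within $\omega\beta/(100n)$, and run the algorithm with the estimated product distribution as its known distribution. The density of the true distribution with respect to this one lies in $[1-\omega/2,1+\omega/2]$. So each $E[pg]$ is shifted by at most $\omega/2$, and each second moment at most doubles. Estimating to within $\omega/2$ therefore supplies what the algorithm requires.

With probability at least $0.9$, the clipped output has squared error at most $2(\epsilon/5)^2+0.075\epsilon^2\le\epsilon^2/4$ under the original distribution. Amplify the confidence as in Theorem 3.12. □

The lists and single-occurrence trees of [AM91] are immediate special cases. So are the formulas of [S94], which are read-once formulas over products and affine maps of $[0,1]$ into itself. To see this, use chance nodes to give every graph just two leaves, 0 and 1. An affine gate relabels these leaves. A product gate identifies the 1-leaf of one graph with the root of another. In the same way, any decision node can be replaced by a graph on new variables, so the class is closed under read-once composition.

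Next we show that no method whose hypothesis is a sparse Fourier expansion, such as that of [AM91], can give Theorem 3.12.

**Proposition 4.2** *For infinitely many $n$ there is a Boolean single-occurrence graph $p$ such that, under the uniform distribution, every polynomial $g$ with $\|p-g\|\le1/3$ has $2^{\Omega(\sqrt n)}$ monomials.*

PROOF. Let $k\ge8$, $t=\lfloor2^k/20\rfloor$ and $n=t2^k$. Take $t$ layers of nodes, each indexed by the $k$-bit strings, with a separate variable at every node. The walk starts at $0^k$ in the first layer. After reading a bit, it moves to the next layer by dropping the oldest bit of its index and appending the new one. The output $p$ is the bit read in the last layer. Put $f=2p-1$.

Obtain $y$ from $x$ by flipping each bit independently with probability $5/t$, and compare the two walks. At different nodes they read independent uniform bits. After a disagreement they are at different nodes for the next $k$ steps. So they meet in the last layer only if they never disagreed before, or if some disagreement was followed by $k$ agreements. Hence
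$$\sum_S\hat f(S)^2(1-10/t)^{|S|}=E[f(x)f(y)]\le(1-5/t)^{t-1}+t2^{-k}\le0.07.$$
The sets with $|S|\le t/20$ therefore carry weight at most $0.14$.

The definition in Lemma 3.2 gives $|K_{ab}|\le1/2$ for $a\ne\top$. By (4), $|\hat f(S)|\le2^{1-|S|}$. The monomials of $2g-1$ must carry at least half the weight of $f$, so there are at least $0.09\cdot4^{t/20}$ of them. □

Finally, a parity of any subset of the variables is computed by a graph with at most two nodes per variable. Giving its leaves the values $\rho$ and $1-\rho$ produces examples with classification noise of rate $\rho$. An extension of Theorem 3.12 to two occurrences per variable would therefore learn parity with noise in polynomial time.

## 5 Summary and Open Problems

The polynomial-time theorem of Aiello and Mihail does not depend on the tree structure or on a concentrated spectrum. A single occurrence per variable suffices, in any acyclic graph and under any product distribution.

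The degree of our polynomial is a very large constant, and we have not tried to reduce it. A practical algorithm would probably need a more economical form of Lemma 3.8. Our hypothesis is a train, and we do not know whether a single-occurrence graph can be output in polynomial time. It would also be interesting to allow dependent inputs, for example from a Markov random field of bounded degree, where the factorization (4) no longer survives averaging.
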